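# Quantization Noise Can Select the Generalized Nash Equilibrium of an Aggregative Game with a Curved Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks which generalized Nash equilibrium is reached when players keep private multipliers and track the aggregate through stochastically rounded messages, as in the algorithm of Zhao et al. The consensus and primal–dual step sizes are of order $k^{-s}$ and $k^{-t}$, with $s>0$, $t\le1$ and $2t-s>1$, and every change of a rounded value is broadcast. Although the rounding is unbiased, it can rank the players. Suppose that $s+t\le1$, and consider a limit at which the aggregate avoids the quantization levels and the smooth convex constraint has nonzero curvature. Almost surely, a player then has a positive multiplier only if all players of larger degree have reached their multiplier bounds. For quadratic constraints we compute the ranking for all these step sizes, and show that it is always trivial exactly on walk-regular graphs. Under monotonicity, nondegeneracy and gain conditions, and if the constraint is quadratic or $t+2s>1$, we also prove almost sure convergence from every initial state and identify the attainable limits.

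## I. Introduction

An aggregative game with a binding shared constraint usually has a continuum of generalized Nash equilibria (GNEs), which differ in who bears the cost of the constraint [2]. Most distributed methods make the players agree on one multiplier, and so compute the variational GNE [3].

Zhao, Xie, Wu, Yi and Ren [1] proposed an algorithm that exchanges no multipliers. Each player estimates the aggregate from event-triggered messages, rounded stochastically as in [4], and updates its own multiplier by evaluating the constraint at that estimate. Selection among several GNEs is left there as future work. We ask whether the compressor already makes a selection.

The closest results concern exact communication and linear constraints. Yin, Hong and Elia [5] prove convergence without multiplier exchange for linear equalities. Yin [6] treats quadratic games with linear inequalities, under a condition on the trajectory. In both, the initialization determines the limit, and equal initial multipliers give the variational GNE. Deliberate selection by a designer is studied in [7], [8].

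With a curved constraint and rounded messages, the initialization can become irrelevant. A player with more neighbors has a noisier estimate, so convexity makes it overestimate the constraint by more. This error tends to zero, but the multiplier integrates it. Noise-driven motion along a set of equilibria is known in diffusion theory [9], evolutionary games [10] and machine learning [11]. The variance of noisy consensus has also been studied [12] and used to order nodes [13]. To our knowledge, the equilibrium that a quantizer selects has not been identified before.

Our contributions concern polynomial step sizes, thresholds no larger than the quantization step, and limits at which the constraint is curved and the aggregate avoids the quantization levels.

1. If the products of the two step sizes are not summable, every such limit charges the players in decreasing order of degree. For quadratic constraints we obtain an explicit finer ranking. No monotonicity of the game is needed (Theorem 1).
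2. Under Assumption 5, and if the constraint is quadratic or $t+2s>1$, the algorithm converges almost surely to a GNE that respects the ranking, and every such GNE can be approached (Theorem 2).
3. For quadratic constraints we find the exact step-size threshold at which a given graph starts to rank its players. The graphs that never do are the walk-regular ones (Theorem 3).

Section II sets up the model and Section III states the results. Section IV works out examples and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1$ is the all-ones vector, and $\mathbf e_j$ is a unit coordinate vector. Vector inequalities are componentwise, $\Pi$ is Euclidean projection, and $\operatorname{diag}(B)$ is the vector of diagonal entries of $B$. Bold $\mathbf x$ is the $N\times d$ matrix with rows $x_i$, and $\bar x$ is their mean.

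## II. Preliminaries and Problem Formulation

### A. Problem Formulation

Each of $N\ge2$ players chooses $x_i$ in a compact convex set $\Omega_i\subset\mathbb R^d$. Let $\Omega=\prod_i\Omega_i$, and let $\Upsilon$ be the set of possible aggregates $\bar x$.

*Problem 1:* Player $i$ solves
$$\min_{x_i\in\Omega_i}J_i(x_i,\bar x)\quad\text{s.t.}\quad g(\bar x)\le0 .$$

A GNE is a feasible profile at which no player has a feasible improving deviation. Put $F_i=\nabla_1J_i+\frac1N\nabla_2J_i$.

**Assumption 1.** Each $J_i$ is continuously differentiable, and $x_i\mapsto J_i(x_i,\bar x)$ is convex when the other decisions are fixed. Each $F_i$ is locally Lipschitz on $\Omega_i\times\mathbb R^d$. The function $g:\mathbb R^d\to\mathbb R$ is convex and $C^\infty$.

The multipliers lie in a box $\Lambda=\prod_i[0,\bar\Lambda_i]$ with given bounds $\bar\Lambda_i>0$. For $\lambda\in\Lambda$, let $T_\lambda(\mathbf x)$ have rows $F_i(x_i,\bar x)+\frac{\lambda_i}N\nabla g(\bar x)$. If $\mathbf x\in\Omega$ satisfies $g(\bar x)=0$ and
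$$\langle T_\lambda(\mathbf x),\mathbf x'-\mathbf x\rangle\ge0\quad\text{for all }\mathbf x'\in\Omega,\tag{1}$$
then every player's KKT conditions hold, so $\mathbf x$ is a GNE. It is variational if the $\lambda_i$ are equal.

### B. Graph Theory

**Assumption 2.** The communication graph is simple, undirected and connected.

Let $\mathcal N_i$ be the set of neighbors of $i$ and $L$ the positive semidefinite Laplacian. Denote its distinct positive eigenvalues by $\rho_a$ and their spectral projectors by $E_a$. For small $\eta>0$ define
$$K_{ij}(\eta)=\eta^2\sum_{l\ge0}\big([L(I-\eta L)^l]_{ij}\big)^2=\eta\sum_{a,b}\frac{\rho_a\rho_b[E_a]_{ij}[E_b]_{ij}}{\rho_a+\rho_b-\eta\rho_a\rho_b}.$$
The matrix $K$ is analytic at $0$, and $K(0)=0$. Summing over $j$ gives
$$K(\eta)\mathbf 1=\eta\operatorname{diag}\big(L(2I-\eta L)^{-1}\big)=\sum_{r\ge1}(\eta/2)^r\operatorname{diag}(L^r).\tag{2}$$
Put
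$$w(\eta)=(I+K(\eta))^{-1}K(\eta)\mathbf 1,\qquad w_i(\eta)=\sum_{r\ge1}w_{i,r}\eta^r .$$
By (2), $w_{i,1}=\deg(i)/2$.

**Definition 1.** Write $i\succ_rj$ if $(w_{i,1},\dots,w_{i,r})$ is lexicographically larger than $(w_{j,1},\dots,w_{j,r})$, and $i\sim_rj$ if they are equal. The classes of $\sim_r$ are called *ranks*. A vector $\lambda\in\Lambda$ is *$r$-ordered* if
$$i\succ_rj\quad\Longrightarrow\quad\lambda_i=\bar\Lambda_i\ \text{ or }\ \lambda_j=0 .$$

For $r=0$ there is a single rank. For $r=1$ the players are ranked by degree.

### C. Compression Method

Fix $\theta>0$. The compressor $\mathcal C$ rounds each coordinate $u\in[l\theta,(l+1)\theta]$, $l\in\mathbb Z$, to one of the two endpoints, with mean $u$. It uses fresh independent randomness for each coordinate, player and iteration. Its variance is $S(u)=(u-l\theta)((l+1)\theta-u)$. Define
$$\sigma(c)=\frac12\sum_{h=1}^d\partial_h^2g(c)\,S(c_h).$$

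**Definition 2.** A point $c\in\mathbb R^d$ is *admissible* if $\nabla^2g(c)\ne0$ and no coordinate of $c$ lies in $\theta\mathbb Z$.

The admissible points form an open set, on which $\sigma>0$ by convexity.

### D. Event-triggered Mechanism

Player $i$ rounds its estimate to $v_{i,k}=\mathcal C(y_{i,k})$. It broadcasts at the first iteration, and afterwards whenever $v_{i,k}$ is at distance at least $\tau_{i,k}$ from its previous broadcast. Its most recent broadcast is $\tilde v_{i,k}$.

**Assumption 3.** $\tau_{i,k}\le\theta$ for all $i$ and $k$.

Distinct rounded values are at least $\theta$ apart. Hence every change is sent, and $\tilde v_{i,k}=v_{i,k}$.

## III. Main Results

### A. Algorithm and Step Sizes

The algorithm of [1] starts at an index $k_0\ge1$ from $\mathbf x_{k_0}\in\Omega$, $\lambda_{k_0}\in\Lambda$ and $\mathbf y_{k_0}=\mathbf x_{k_0}$. It iterates
$$\begin{aligned}
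x_{i,k+1}&=\Pi_{\Omega_i}\big[x_{i,k}-\gamma_k\big(F_i(x_{i,k},y_{i,k})+\tfrac{\lambda_{i,k}}N\nabla g(y_{i,k})\big)\big],\\
\lambda_{i,k+1}&=\Pi_{[0,\bar\Lambda_i]}\big[\lambda_{i,k}+\gamma_kg(y_{i,k})\big],\\
y_{i,k+1}&=y_{i,k}+\eta_k\sum_{j\in\mathcal N_i}(\tilde v_{j,k}-v_{i,k})+x_{i,k+1}-x_{i,k}.
\end{aligned}\tag{3}$$

*Remark 1.* Assumption 3 gives $\bar y_k=\bar x_k$, which can fail for larger thresholds. If $v_{i,k}$ is replaced by $\tilde v_{i,k}$ in (3), this identity always holds. The almost sure statements below then apply to any thresholds that tend to zero.

**Assumption 4.** $\eta_k=\eta_0k^{-s}$ and $\gamma_k=\gamma_0k^{-t}$, where $\eta_0,\gamma_0,s>0$, $t\le1$ and $2t-s>1$.

These inequalities imply $s<t$ and $t>1/2$. We keep the condition $\sum\gamma_k^2/\eta_k<\infty$ of [1], but drop $\sum\eta_k^2<\infty$. Define the *depth*
$$m=\lfloor(1-t)/s\rfloor ,$$
the largest integer for which $\sum_k\gamma_k\eta_k^m=\infty$. The polynomial step sizes in [1] have depth $0$. Every depth occurs under Assumption 4.

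### B. Selection Analysis

Let $z_{i,k}=y_{i,k}-\bar x_k$.

**Lemma 1.** Under Assumptions 1–4, the iterates are bounded by a deterministic constant, uniformly over large $k_0$. There is an integer $n\ge2$ such that
$$R=\sum_{k\ge k_0}\gamma_k\|\mathbf z_k\|^{n+1}$$
has finite expectation, and $\mathbb ER\to0$ as $k_0\to\infty$.

*Proof:* See Appendix A.

The next lemma identifies the bias that each multiplier accumulates.

**Lemma 2.** Under Assumptions 1–4, there are functions
$$\beta_i(\eta,c)=\sigma(c)w_i(\eta)+O(\eta^2),\tag{4}$$
defined for small $\eta$ and admissible $c\in\Upsilon$, with the following properties. The remainder in (4) is uniform in $c$, and is zero if $g$ is quadratic. For every Lipschitz $\chi$ with compact support in the admissible set, and for large $k_0$, the series
$$\sum_{k\ge k_0}\gamma_k\chi(\bar x_k)\big[g(y_{i,k})-g(\bar x_k)-\beta_i(\eta_k,\bar x_k)\big]\tag{5}$$
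converges almost surely. The supremum of the absolute values of its partial sums tends to $0$ in probability as $k_0\to\infty$.

*Proof:* See Appendix B.

**Theorem 1.** Under Assumptions 1–4, the following holds almost surely. Suppose that $(\mathbf x_k,\lambda_k)\to(\mathbf x^*,\lambda^*)$ and that $\bar x^*$ is admissible.

1. If $s+t\le1$, then $\deg(i)>\deg(j)$ implies $\lambda_i^*=\bar\Lambda_i$ or $\lambda_j^*=0$.
2. If $g$ is quadratic, then $\lambda^*$ is $m$-ordered.

*Proof:* See Appendix C.

### C. Convergence Analysis

Convergence itself requires conditions on the game. Put $\ell=N^{-1/2}\max_\Upsilon\|\nabla g\|$.

**Assumption 5.**

(a) For some $\mu>0$, every $T_\lambda$ with $\lambda\in\Lambda$ is $\mu$-strongly monotone on $\Omega$. Denote the unique solution of (1) by $X(\lambda)$ and its aggregate by $\bar X(\lambda)$. Put $\phi(\lambda)=g(\bar X(\lambda))$ and $Z=\{\lambda\in\Lambda:\phi(\lambda)=0\}$.

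(b) For some $M>0$, $\|X(\lambda)-X(\lambda')\|\le M(\phi(\lambda)-\phi(\lambda'))$ whenever $\lambda\le\lambda'$.

(c) $2M\ell^3<\mu^2$.

(d) $\phi(0)>0>\phi(\bar\Lambda)$, and each $\lambda\in Z$ has a *pivot*. This is a player $j$ with $0<\lambda_j<\bar\Lambda_j$ such that $\phi(\lambda+\varepsilon\mathbf e_j)\ne0$ for all small $\varepsilon\ne0$.

(e) $\bar X(\lambda)$ is admissible for every $\lambda\in Z$.

Condition (b) says that higher multipliers relieve the constraint. Condition (c) concerns only the scale of $g$: replacing $(g,\bar\Lambda)$ by $(\varepsilon g,\bar\Lambda/\varepsilon)$ preserves the game and $\mu$, and multiplies $M\ell^3$ by $\varepsilon^2$. The next result checks (a), (b) and the existence of pivots for games that separate over coordinates, such as time slots.

**Proposition 1.** Under Assumption 1, let the $\Omega_i$ be boxes, and let $g(c)=\sum_hg_h(c_h)-\kappa$ with $g_h'\ge g_0>0$ on $\Upsilon$. Let component $h$ of $F_i$ be a $C^1$ function $F_{ih}(x_{ih},y_h)$. Suppose that on $\Omega_i\times\Upsilon$,
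$$\partial_1F_{ih}\ge\alpha>0,\qquad\partial_2F_{ih}\ge0,\qquad\partial_2F_{ih}+\bar\Lambda_ig_h''/N\le\nu<8\alpha .$$
Then (a) and (b) hold with $\mu=\alpha-\nu/8$ and $M=N(1+2\nu/\alpha)/g_0$. For all but finitely many $\kappa$, every point of $Z$ has a pivot.

*Proof:* See Appendix D.

**Lemma 3.** Under Assumptions 1–5,
$$\|\mathbf x_k-X(\lambda_k)\|+|\phi(\lambda_k)|\to0\quad\text{almost surely.}$$
If this quantity is zero at $k=k_0$, its supremum over $k$ tends to $0$ in probability as $k_0\to\infty$.

*Proof:* See Appendix E.

**Theorem 2.** Let Assumptions 1–5 hold, and suppose that $g$ is quadratic or $t+2s>1$. Let $Z_m$ be the set of $m$-ordered points of $Z$.

1. From every initial state, $(\mathbf x_k,\lambda_k)$ converges almost surely to $(X(\lambda^*),\lambda^*)$ for some $\lambda^*\in Z_m$. In particular, the limit is a GNE.
2. All pivots of all points of $Z_m$ belong to one rank. On $Z_m$, multipliers above that rank equal their bounds, and those below it vanish. If that rank contains one player, $Z_m$ is a single point.
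3. Let $\lambda^\circ\in Z_m$. The run started from $(X(\lambda^\circ),\lambda^\circ)$ stays forever in any prescribed neighborhood of that point, with probability tending to $1$ as $k_0\to\infty$.

*Proof:* See Appendix F.

By part 3, no smaller closed set can replace $Z_m$ for all starting indices and states. Note also that $Z_m$ does not depend on $\theta$. A finer quantizer therefore gives the same selection, as long as (e) holds.

### D. Topology Analysis

A graph is *walk-regular* if, for each length, all vertices have the same number of closed walks of that length [14]. Let $r^*$ be the least $r$ for which $\operatorname{diag}(L^r)$ is not constant, with $r^*=\infty$ if there is none.

**Theorem 3.** Under Assumption 2, $r^*=\infty$ if and only if the graph is walk-regular. Otherwise $r^*\le N-1$. For $r<r^*$ the relation $\sim_r$ has a single rank, while for finite $r^*$,
$$i\succ_{r^*}j\iff[L^{r^*}]_{ii}>[L^{r^*}]_{jj}.$$

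*Proof:* See Appendix G.

Thus, for quadratic $g$ under Assumptions 1–5, the transition occurs at $t+r^*s=1$. If $t+r^*s>1$, then $Z_m=Z$. If $t+r^*s\le1$, then $Z_m$ contains no interior point of $\Lambda$. In particular, a common interior multiplier is then almost surely not the limit, even when all players start from it.

## IV. Examples

The values below are calculated from the theorems, not simulated.

Take the five electricity users of [1], with $\Omega_i=[30,50]$ and
$$J_i=(x_i-q_i)^2+0.05(5\bar x+9)x_i,\qquad q=(56,60,42,57,54).$$
Write their capacity limit $\sum_ix_i\le200$ as a limit on quadratic losses, $g(c)=(c^2-1600)/120$. Let $\bar\Lambda_i=375$ and $\theta=15$.

Proposition 1 applies with $\alpha=2.05$, $\nu=1.5$ and $g_0=0.5$. It gives $\mu=1.8625$ and $M<25$, so $2M\ell^3<2.6<\mu^2$. The equilibrium aggregate $40$ is admissible. At that aggregate, a player whose multiplier is $375$ chooses $30$. With zero multipliers the demands are
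$$u\approx(49.54,\,50,\,35.88,\,50,\,47.59),\qquad\textstyle\sum_iu_i=233 .$$
Hence $\phi(0)>0>\phi(\bar\Lambda)$. At a point of $Z$ without a pivot, every $x_i$ would be $30$ or $u_i$ (Appendix D). No subset of the numbers $u_i-30$ sums to $33$, so Assumption 5 holds.

The variational GNE is approximately $(41.77,\,45.67,\,30,\,42.74,\,39.82)$. Now join player 2 to everyone, and also join player 4 to players 1 and 5. Players 2 and 4 have degrees $4$ and $3$, and the others have smaller degrees. Take any step sizes of depth at least $1$, for instance $(s,t)=(0.2,0.7)$. From every initial state, almost surely,
$$\mathbf x_k\to(u_1,\,30,\,u_3,\,37,\,u_5).$$
The two best-connected users absorb the entire shortage. User 2, who receives the most at the variational GNE, receives the minimum.

The ring used in [1] is walk-regular, so it gives $Z_m=Z$ at every depth. Equal degrees alone do not suffice for this. In a $\Delta$-regular graph, $[L^3]_{ii}=\Delta^3+3\Delta^2-2t_i$, where $t_i$ counts the triangles through $i$. The complement of the disjoint union of a triangle and a square is $4$-regular, with $t_i=2$ at three vertices and $t_i=3$ at four. The first three outrank the others exactly when $t+3s\le1$.

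## V. Conclusion

With private multipliers and a curved constraint, unbiased rounding can decide who pays for a shared resource. Under the stated assumptions the ranking depends only on the graph and the step-size exponents.

The results are asymptotic and give no rate of selection. They do not cover several constraints or aggregates on a quantization level. Global convergence remains open without Assumption 5, and for nonquadratic $g$ at depth at least $2$.

## VI. Appendix

Throughout, $k_0$ is large. This loses nothing in almost sure statements: at any fixed later index the state is bounded and satisfies $\bar y=\bar x$, which is all that those proofs use about the initial state. Positive constants $C$ and $c_0$ may change from line to line and do not depend on $k$ or $k_0$. The history before the rounding at step $k$ is $\mathcal F_k$.

Let $P=I-\mathbf 1\mathbf 1^{\mathrm T}/N$, $\mathcal H=\{\mathbf z:\mathbf 1^{\mathrm T}\mathbf z=0\}$ and $\boldsymbol\xi_k=\mathbf v_k-\mathbf y_k$. The $\boldsymbol\xi_k$ are bounded martingale differences, and
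$$\mathbf z_{k+1}=(I-\eta_kL)\mathbf z_k-\eta_kL\boldsymbol\xi_k+P(\mathbf x_{k+1}-\mathbf x_k).\tag{6}$$

### A. Proof of Lemma 1

Let $\rho$ be the least positive eigenvalue of $L$. On $\mathcal H$, the matrix $I-\eta_kL$ contracts by the factor $1-\rho\eta_k$. The matrix $\mathbf u_k=\mathbf y_k-\mathbf x_k\in\mathcal H$ satisfies
$$\mathbf u_{k+1}=(I-\eta_kL)\mathbf u_k-\eta_kL(\mathbf x_k+\boldsymbol\xi_k).$$
Thus $\|\mathbf u_{k+1}\|\le(1-\rho\eta_k)\|\mathbf u_k\|+C\eta_k$, and the iterates are bounded. Consequently $\|\mathbf x_{k+1}-\mathbf x_k\|\le C\gamma_k$.

Put $p_{k,l}=\prod_{r=l}^{k-1}(1-\rho\eta_r)$. For each $a>0$,
$$\sum_{l=k_0}^{k-1}p_{k,l+1}\eta_l\,l^{-a}\le C_ak^{-a}.\tag{7}$$
Indeed, $\rho\eta_lp_{k,l+1}=p_{k,l+1}-p_{k,l}$. The terms with $l\ge k/2$ therefore contribute $O(k^{-a})$, and the others contribute $O(\exp(-c_0k^{1-s}))$.

Unroll (6). The initial term is $O(p_{k,k_0})$. By (7), the decision increments contribute $O(k^{-(t-s)})$. The noise contributes a sum of martingale differences bounded by $Cp_{k,l+1}\eta_l$, and by (7) the squares of these bounds sum to $O(k^{-s})$. Put $\omega=\min\{s/2,t-s\}$. The Azuma–Hoeffding inequality, applied to each coordinate, gives
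$$\mathbb E\|\mathbf z_k\|^{n+1}\le C_n\big(p_{k,k_0}+k^{-(n+1)\omega}\big).$$
Choose $n\ge2$ with $(n+1)\omega\ge1$. Since $\gamma_k/\eta_k$ decreases and $\sum_k\rho\eta_kp_{k,k_0}\le1$,
$$\mathbb ER\le C\gamma_{k_0}/\eta_{k_0}+C\sum_{k\ge k_0}k^{-1-t}.$$
This is finite and tends to zero. ∎

### B. Proof of Lemma 2

We use the Poisson equation method of stochastic approximation [15]. The equation is finite-dimensional here, because rounding within a cell preserves polynomials of bounded degree, as for the processes of [16].

*Step 1: the Poisson equation.* Let $\mathcal P$ be the space of polynomials on $\mathcal H$ of degree at most $n$. Fix $c$ in an open cell of the lattice $\theta\mathbb Z^d$. For small $\mathbf z\in\mathcal H$, let $v_j=\mathcal C(c+z_j)$. For $f\in\mathcal P$, set
$$\mathcal A_{\eta,c}f(\mathbf z)=\eta^{-1}\,\mathbb E\big[f(\mathbf z-\eta L\mathbf v)-f(\mathbf z)\big].$$

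All the points $c+z_j$ lie in the cell of $c$. Hence $L\mathbf v=\theta L\mathbf b$, where the $b_{jh}$ are independent Bernoulli variables with means affine in $c_h+z_{jh}$. The expectation of a monomial in $\mathbf b$ is the product of the means of its distinct variables. So $\mathcal A_{\eta,c}$ defines a linear map on $\mathcal P$, whose coefficients are polynomial in $(\eta,c)$ on each cell. Expanding in $\eta$ gives $\mathcal A_{\eta,c}=\mathcal A^{(0)}+\eta\mathcal A^{(1)}+O(\eta^2)$, where
$$\mathcal A^{(0)}f=-\langle\nabla f,L\mathbf z\rangle,\qquad\mathcal A^{(1)}f=\tfrac12\mathbb E\,\nabla^2f(\mathbf z)[L\mathbf v,L\mathbf v].$$

In eigencoordinates of $L$, the map $\mathcal A^{(0)}$ multiplies each nonconstant monomial by a negative number. Thus $(a,\psi)\mapsto a+\mathcal A_{\eta,c}\psi$, with $a\in\mathbb R$ and $\psi(0)=0$, is a bijection onto $\mathcal P$ at $\eta=0$. It remains one for small $\eta$, uniformly over the closures of the finitely many cells that meet $\Upsilon$. Every $f\in\mathcal P$ therefore has a unique representation
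$$f=\pi_{\eta,c}(f)+\mathcal A_{\eta,c}\psi,\qquad\pi_{\eta,c}(f)\in\mathbb R,\quad\psi(0)=0,\tag{8}$$
depending smoothly on $(\eta,c)$ in each cell. The linear functional $\pi=\pi_{\eta,c}$ satisfies
$$\pi(1)=1,\qquad\pi\circ\mathcal A_{\eta,c}=0,\qquad\pi(f)=f(0)+O(\eta).$$
Let $f_{i,c}$ be the Taylor polynomial of order $n$ of $\mathbf z\mapsto g(c+z_i)$. Define $\beta_i(\eta,c)=\pi(f_{i,c})-g(c)$.

*Step 2: proof of (4).* Apply $\pi$ entrywise. Since $\mathcal A_{\eta,c}\mathbf z=-L\mathbf z$ and $L$ is invertible on $\mathcal H$, we have $\pi(\mathbf z)=0$.

For columns $z^h,z^{h'}$ of $\mathbf z$, put $\Sigma=\pi(z^h(z^{h'})^{\mathrm T})$. Within a cell, $S(c_h+u)=S(c_h)+S'(c_h)u-u^2$. The identity $\pi\circ\mathcal A_{\eta,c}=0$ therefore gives
$$\Sigma=(I-\eta L)\Sigma(I-\eta L)+\eta^2L\Gamma L .$$
Here $\Gamma=0$ if $h\ne h'$, and otherwise $\Gamma$ is diagonal with entries $S(c_h)-\Sigma_{jj}$. Iterate this identity, using that $I-\eta L$ contracts $\mathcal H$. For $h\ne h'$ we obtain $\Sigma=0$. For $h=h'$ we obtain
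$$\operatorname{diag}(\Sigma)=K(\eta)\big(S(c_h)\mathbf 1-\operatorname{diag}(\Sigma)\big),$$
so $\operatorname{diag}(\Sigma)=S(c_h)w(\eta)$. The terms of $f_{i,c}$ of degree at most two thus contribute exactly $\sigma(c)w_i(\eta)$ to $\beta_i$.

The sum $f$ of the remaining terms equals $\mathcal A^{(0)}\psi$, where $\psi$ has only terms of degree at least three. Since $\nabla^2\psi(0)=0$, we have $(\mathcal A^{(1)}\psi)(0)=0$. Hence
$$\pi(f)=\pi\big((\mathcal A^{(0)}-\mathcal A_{\eta,c})\psi\big)=-\eta\,\pi(\mathcal A^{(1)}\psi)+O(\eta^2)=O(\eta^2).$$

*Step 3: summation.* Let $\psi$ solve (8) for $f_{i,c}$, and put $H(\mathbf z,\eta,c)=\chi(c)\psi(\mathbf z)$, extended by zero off the support of $\chi$. This function is Lipschitz for bounded $\mathbf z$, small $\eta$ and $c\in\Upsilon$. For such arguments,
$$\begin{aligned}&\chi(c)\big[g(c+z_i)-g(c)-\beta_i(\eta,c)\big]\\&\qquad=\eta^{-1}\mathbb E\big[H(\mathbf z-\eta L\mathbf v,\eta,c)-H(\mathbf z,\eta,c)\big]+O(\|\mathbf z\|^{n+1}).\end{aligned}$$
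When $\|\mathbf z\|$ is less than the distance from the support of $\chi$ to the cell boundaries, this is (8) with Taylor's remainder. Otherwise it holds because both main terms are bounded.

Write
$$H_k=H(\mathbf z_k,\eta_k,\bar x_k),\quad\hat H_k=H(\mathbf z_k-\eta_kL\mathbf v_k,\eta_k,\bar x_k),\quad\zeta_k=\hat H_k-\mathbb E[\hat H_k\mid\mathcal F_k].$$
Then $|\zeta_k|\le C\eta_k$. By (6) and $\eta_k-\eta_{k+1}\le C\gamma_k$, we also have $|H_{k+1}-\hat H_k|\le C\gamma_k$. The $k$th term of (5) is therefore
$$\frac{\gamma_k}{\eta_k}(H_{k+1}-H_k)-\frac{\gamma_k}{\eta_k}\zeta_k+O\Big(\frac{\gamma_k^2}{\eta_k}+\gamma_k\|\mathbf z_k\|^{n+1}\Big).$$

The first series converges by summation by parts, and its partial sums are $O(\gamma_{k_0}/\eta_{k_0})$. The second is a martingale of total variance $O(\sum_{k\ge k_0}\gamma_k^2)$, so martingale convergence and Doob's inequality apply. The third has absolute sum $O(R+\sum_{k\ge k_0}\gamma_k^2/\eta_k)$. Lemma 1 and Assumption 4 now give both claims. ∎

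### C. Proof of Theorem 1

Let $r=m$ if $g$ is quadratic, and $r=\min\{m,1\}$ otherwise. By (4), for $c$ in a compact admissible subset of $\Upsilon$ and small $\eta$,
$$i\succ_rj\quad\Longrightarrow\quad\beta_i(\eta,c)-\beta_j(\eta,c)\ge c_0\eta^m.\tag{9}$$
Put $A_i(k)=\sum_{l=k_0}^{k-1}\gamma_lg(y_{i,l})$. Apply Lemma 2 to a countable family of cutoffs such that, near each admissible point, one of them equals $1$. If $\bar x_k$ has an admissible limit and $i\succ_rj$, then (9) gives $A_i(k)-A_j(k)\to\infty$.

Suppose also that $\lambda_i^*<\bar\Lambda_i$ and $\lambda_j^*>0$. Eventually the projection never lowers $\lambda_i$ and never raises $\lambda_j$. The increments of $\lambda_{i,k}-\lambda_{j,k}$ are then at least those of $A_i-A_j$, which contradicts boundedness. So $\lambda^*$ is $r$-ordered. Finally, $s+t\le1$ means $m\ge1$. ∎

### D. Proof of Proposition 1

For each coordinate $h$, the Jacobian of $T_\lambda$ is a diagonal matrix with entries at least $\alpha$, plus $b\mathbf 1^{\mathrm T}/N$ for some $b\in[0,\nu]^N$. Write $\mathbf 1^{\mathrm T}b=N\nu p$, so that $\|b\|^2\le N\nu^2p$. The least eigenvalue of the symmetric part of the rank-one term is
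$$\frac{\mathbf 1^{\mathrm T}b-\sqrt N\|b\|}{2N}\ge\frac\nu2(p-\sqrt p)\ge-\frac\nu8 .$$
This proves (a).

Fix $h$. Let $r_i(y,\lambda_i)$ solve the scalar variational inequality for $u\mapsto F_{ih}(u,y)+\lambda_ig_h'(y)/N$ on player $i$'s interval. It is nonincreasing in both arguments and $(\nu/\alpha)$-Lipschitz in $y$.

Let $\lambda\le\lambda'$, with solutions $X,X'$ whose aggregates have $h$th coordinates $y,y'$. If $y'>y$, every response would weakly decrease, contradicting the increase of their mean. So $y'\le y$, and $X'_{ih}-X_{ih}\le(\nu/\alpha)(y-y')$. Using $|u|=2\max\{u,0\}-u$, we get
$$\sum_i|X'_{ih}-X_{ih}|\le N(1+2\nu/\alpha)(y-y')\le M\big(g_h(y)-g_h(y')\big).$$
Summing over $h$ proves (b).

For arbitrary $\lambda,\lambda'$, condition (a) and the two inequalities (1) give
$$\mu\|X'-X\|^2\le\frac1N\sum_i(\lambda_i-\lambda_i')\langle\nabla g(\bar X'),X_i'-X_i\rangle.\tag{10}$$

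Let $\lambda\in Z$. Suppose that $0<\lambda_j<\bar\Lambda_j$ and that some $X_{jh}$ is interior to its interval. Changing $\lambda_j$ must change $X$, because $F_{jh}+\lambda_jg_h'/N=0$ cannot hold at the same profile for two values of $\lambda_j$. By (b), $j$ is a pivot.

At a point without a pivot, each player therefore has $\lambda_i=0$, has $\lambda_i=\bar\Lambda_i$, or sits at a particular vertex of $\Omega_i$. There are finitely many such patterns. For two points with the same pattern, the right side of (10) vanishes, so the pattern determines $X$. The map $X$ does not depend on $\kappa$, so each pattern occurs on $Z$ for at most one $\kappa$. ∎

### E. Proof of Lemma 3

Inequality (10) uses only (a). It gives
$$\|X(\lambda)-X(\lambda')\|\le\frac\ell\mu\|\lambda-\lambda'\|_\infty,\qquad|\phi(\lambda)-\phi(\lambda')|\le\frac{\ell^2}\mu\|\lambda-\lambda'\|_\infty .$$
For a state $(\mathbf x,\lambda)$, put $D=\|\mathbf x-X(\lambda)\|$, $G=g(\bar x)$ and $\phi=\phi(\lambda)$. Then $|G-\phi|\le\ell D$. First consider a step with exact estimates and small $\gamma$:
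$$\mathbf x^+=\Pi_\Omega[\mathbf x-\gamma T_\lambda(\mathbf x)],\qquad\lambda^+=\Pi_\Lambda[\lambda+\gamma G\mathbf 1].$$

The vectors $\lambda$ and $\lambda^+$ are comparable, and $\phi$ is nonincreasing by (b). So $\phi(\lambda^+)=\phi-aG$ with $0\le a\le\gamma\ell^2/\mu\le1$. Hence
$$|\phi(\lambda^+)|\le(1-a)|\phi|+a\ell D\le|\phi|-a|G|+2a\ell D.$$
Strong monotonicity, nonexpansiveness of the projection and (b) give
$$D^+\le(1-\mu\gamma+C\gamma^2)D+Ma|G|.$$
Thus $U=D+M|\phi|$ satisfies
$$U^+\le U-\gamma(\mu-2M\ell^3/\mu)D+C\gamma^2.\tag{11}$$

To obtain a decrease in terms of $\phi$ as well, define the Lipschitz function
$$Q(\lambda)=\max\{\phi,0\}\sum_i(\bar\Lambda_i-\lambda_i)+\max\{-\phi,0\}\sum_i\lambda_i .$$
Let $\lambda'=\Pi_\Lambda[\lambda+\gamma\phi\mathbf 1]$, and suppose that $\phi>0$. Then $0\le\phi(\lambda')\le\phi$. Since $\phi(\bar\Lambda)<0$, the set $\{\phi\ge0\}$ has positive distance from $\bar\Lambda$. For small $\gamma$, some coordinate therefore increases by the full amount $\gamma\phi$, and $Q(\lambda')\le Q(\lambda)-\gamma\phi^2$. The case $\phi<0$ is symmetric, using $\phi(0)>0$, and the case $\phi=0$ is trivial. As $\|\lambda^+-\lambda'\|\le C\gamma D$,
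$$Q(\lambda^+)\le Q(\lambda)-\gamma\phi^2+C\gamma D.\tag{12}$$

Put $V=U+\varepsilon_0Q$ with $\varepsilon_0>0$ small. By (c), (11) and (12),
$$V^+\le V-c_0\gamma(D+\phi^2)+C\gamma^2.$$
The function $V$ is Lipschitz and comparable to $D+|\phi|$, so $V^2\le C(D+\phi^2)$. The actual step differs from the exact one by $O(\gamma_k\|\mathbf z_k\|)$. Hence
$$V_{k+1}\le V_k-c_0\gamma_kV_k^2+C\gamma_k\|\mathbf z_k\|+C\gamma_k^2 .$$

Fix $\delta>0$ and use $C\|\mathbf z\|\le c_0\delta^2/2+C_\delta\|\mathbf z\|^{n+1}$. This gives
$$V_{k+1}\le V_k-c_0\gamma_k(V_k^2-\delta^2/2)+r_k,\qquad r_k=C_\delta\gamma_k\|\mathbf z_k\|^{n+1}+C\gamma_k^2 .$$
By Lemma 1, $\sum r_k$ is almost surely finite and tends to $0$ in probability as $k_0\to\infty$. Since $\sum\gamma_k=\infty$, we have $V_l\le\delta$ infinitely often. For any such $l$, considering the last visit to $[0,\delta]$ up to time $k$ gives
$$\sup_{k\ge l}V_k\le\delta+c_0\delta^2\gamma_l+\sum_{k\ge l}r_k .$$
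Both claims follow, because $\delta$ is arbitrary. ∎

### F. Proof of Theorem 2

Write $\succ$ and $\sim$ for $\succ_m$ and $\sim_m$. By hypothesis, $g$ is quadratic or $m\le1$. So (9) holds with $r=m$, and (4) also gives
$$i\sim j\quad\Longrightarrow\quad|\beta_i-\beta_j|\le C\eta^{m+1}.\tag{13}$$
Choose a cutoff $\chi$ equal to $1$ near the compact set $\bar X(Z)$. By compactness, $\chi(\bar x_k)=1$ whenever the quantity in Lemma 3 is small enough.

We use two elementary facts. First, if $j$ is a pivot of $\lambda\in Z$, monotonicity of $\phi$ gives
$$\lambda'\le\lambda,\ \lambda_j'<\lambda_j\quad\Longrightarrow\quad\phi(\lambda')>0,\tag{14}$$
and likewise with all inequalities reversed. Second, induction on $b\ge a$ in the multiplier update gives
$$\begin{aligned}
\lambda_{i,b}&\le\max\Big\{\lambda_{i,a}+A_i(b)-A_i(a),\ \max_{a\le k\le b}[A_i(b)-A_i(k)]\Big\},\\
\lambda_{i,b}&\ge\min\Big\{\lambda_{i,a}+A_i(b)-A_i(a),\ \bar\Lambda_i+\min_{a\le k\le b}[A_i(b)-A_i(k)]\Big\}.
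\end{aligned}\tag{15}$$

*Part 1.* Call a sequence $A$ *almost increasing* if $\sup_{b\ge a\ge l}[A(a)-A(b)]\to0$ as $l\to\infty$. Such a sequence converges or tends to $+\infty$. By (15):

- If $A_i$ converges, so does $\lambda_{i,k}$.
- If $A_i$ is almost increasing and tends to $+\infty$, then $\lambda_{i,k}\to\bar\Lambda_i$.
- If $-A_i$ is almost increasing and tends to $+\infty$, then $\lambda_{i,k}\to0$.

Fix a sample path on which Lemmas 2 and 3 hold. By (13), $A_i-A_j$ converges when $i\sim j$. By (9), it is almost increasing and tends to $+\infty$ when $i\succ j$.

Number the players in nonincreasing order of rank. Let $i$ be the first player whose multiplier does not converge to its upper bound. One exists, because $\phi(\lambda_k)\to0$ and $\phi(\bar\Lambda)<0$.

We claim that $A_i$ is almost increasing. Otherwise there are $\delta>0$ and indices $b_l>a_l\to\infty$ with $A_i(b_l)\le A_i(a_l)-\delta$. Take $b_l$ to be the first such index after $a_l$, so that it minimizes $A_i$ on $[a_l,b_l]$. For $j\ge i$, the sequence $A_i-A_j$ is almost increasing, so (15) gives
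$$\lambda_{j,b_l}\le\max\{\lambda_{j,a_l}-\delta,0\}+o(1).$$
Along a subsequence, $\lambda_{a_l}\to\lambda$ and $\lambda_{b_l}\to\lambda'$, with both limits in $Z$. Their coordinates $j<i$ equal $\bar\Lambda_j$. Hence $\lambda'\le\lambda$, with strict inequality at any pivot of $\lambda$. This contradicts (14) and proves the claim.

By the choice of $i$, $A_i$ cannot tend to $+\infty$, so it converges. Then $A_j$ converges for $j\sim i$, and $\lambda_{j,k}\to0$ for $j\prec i$. Every multiplier therefore converges. Lemma 3 and the proof of Theorem 1 show that the limit is $(X(\lambda^*),\lambda^*)$ with $\lambda^*\in Z_m$.

*Part 2.* A pivot has an interior multiplier. In an ordered vector, the multipliers above its rank are therefore at their bounds, and those below it vanish.

Let $\lambda,\lambda'\in Z_m$ have pivots $j,j'$. If $j'\succ j$, then $\lambda'\le\lambda$ and $\lambda_j'=0<\lambda_j$, contradicting (14). By symmetry, $j\sim j'$. If this rank contains only $j$, the two vectors can differ only in coordinate $j$, and (14) makes them equal.

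*Part 3.* Let $j$ be a pivot of $\lambda^\circ$. Fix a small $\delta>0$, so that
$$\phi(\lambda^\circ-\delta\mathbf e_j)>0>\phi(\lambda^\circ+\delta\mathbf e_j).$$
Let $\varepsilon\in(0,\delta)$ be sufficiently small. By Lemmas 2 and 3, (9) and (13), the following event has probability tending to $1$ as $k_0\to\infty$. The quantity in Lemma 3 never exceeds $\varepsilon$, and
$$A_i(b)-A_i(a)\le A_{i'}(b)-A_{i'}(a)+\varepsilon\qquad\text{for all }i\preceq i',\ k_0\le a\le b .$$

On this event, suppose that there is a first $b$ with $|A_j(b)|\ge\delta$. If $A_j(b)\le-\delta$, then (15) with $a=k_0$ gives
$$\lambda_{i,b}\le\max\{\lambda_i^\circ-\delta,0\}+\varepsilon\qquad\text{for }i\preceq j.$$
The other players have $\lambda_i^\circ=\bar\Lambda_i$. Hence $\lambda_b\le\lambda^\circ-\delta\mathbf e_j+\varepsilon\mathbf 1$, and
$$\phi(\lambda_b)\ge\phi(\lambda^\circ-\delta\mathbf e_j)-C\varepsilon>\varepsilon,$$
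a contradiction. The case $A_j(b)\ge\delta$ is symmetric.

So $|A_j|<\delta$ at all times. By (15), $\lambda_{i,k}\le\lambda_i^\circ+3\delta$ for $i\preceq j$, and $\lambda_{i,k}\ge\lambda_i^\circ-3\delta$ for $i\succeq j$. For the remaining players these inequalities are automatic, since they start at the corresponding endpoint. Thus, for all $k$, $\|\lambda_k-\lambda^\circ\|_\infty\le3\delta$ and $\|\mathbf x_k-X(\lambda^\circ)\|\le C\delta$. ∎

### G. Proof of Theorem 3

Let $r\le r^*$ be a positive integer. By (2), there is a scalar polynomial $p(\eta)$ with $p(0)=0$ such that
$$K\mathbf 1=p\mathbf 1+(\eta/2)^r\operatorname{diag}(L^r)+O(\eta^{r+1}).$$
The definition of $w$ gives
$$(I+K)\Big(w-\frac p{1+p}\mathbf 1\Big)=\frac{K\mathbf 1-p\mathbf 1}{1+p}.$$
Since $K=O(\eta)$,
$$w_i(\eta)-w_j(\eta)=(\eta/2)^r\big([L^r]_{ii}-[L^r]_{jj}\big)+O(\eta^{r+1}).$$
This proves the statements about ranks.

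If the diagonals of $L,\dots,L^{N-1}$ are constant, the Cayley–Hamilton theorem gives $r^*=\infty$. Finally, each of walk-regularity and $r^*=\infty$ implies that the graph is regular. In a regular graph, $L$ and the adjacency matrix are affine functions of each other. All powers of one therefore have constant diagonal exactly when all powers of the other do. ∎

## References

[1] W. Zhao, A. Xie, Y. Wu, X. Yi, and X. Ren, "A communication-efficient and differentially-private distributed generalized Nash equilibrium seeking algorithm for aggregative games," arXiv:2503.08494, 2025.

[2] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

[3] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, 2019.

[4] W. Huo, X. Chen, K. Ding, S. Dey, and L. Shi, "Compression-based privacy preservation for distributed Nash equilibrium seeking in aggregative games," arXiv:2405.03106, 2024.

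[5] S.-A. Yin, M. Hong, and N. Elia, "Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers," arXiv:2608.29388, 2026.

[6] S.-A. Yin, "Input-to-state stability framework for fully distributed primal–dual dynamics for quadratic GNEPs without multiplier consensus," arXiv:2609.06983, 2026.

[7] E. Benenati, W. Ananduta, and S. Grammatico, "Optimal selection and tracking of generalized Nash equilibria in monotone games," arXiv:2203.07765, 2022.

[8] S. Hall, H. H. Nax, and S. Bolognani, "Fair selection of generalized Nash equilibria: A comparability perspective," arXiv:2611.09060, 2026.

[9] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[10] K. Binmore and L. Samuelson, "Evolutionary drift and equilibrium selection," *Rev. Econ. Stud.*, vol. 66, 1999.

[11] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *Proc. ICLR*, 2022.

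[12] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[13] I. Poulakakis, G. F. Young, L. Scardovi, and N. E. Leonard, "Information centrality and ordering of nodes for accuracy in noisy decision-making networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[14] C. D. Godsil and B. D. McKay, "Feasibility conditions for the existence of walk-regular graphs," *Linear Algebra Appl.*, vol. 30, 1980.

[15] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[16] C. Cuchiero, M. Keller-Ressel, and J. Teichmann, "Polynomial processes and their applications to mathematical finance," *Finance Stoch.*, vol. 16, 2012.
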